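# A DICHOTOMY FOR THE GLOBAL CONVERGENCE OF A HIGHER ORDER METHOD ON POLYNOMIALS WITHOUT REAL CRITICAL POINTS

Claude

*Autonomous unpublished manuscript*

## Abstract

The embedded-relaxed method of order $n$ of Germani, Manes, Palumbo and Sciandrone converges locally with rate at least $n+1$. We determine when this convergence becomes global for large $n$, for real polynomials of degree at least three whose derivative has no real zeros. Either every order converges from every real starting point, or, for all large $N$, at least $cN/\log^2N$ of the first $N$ orders have an attracting fixed point which is not a root. For a given polynomial $p$ of this class, the second alternative holds for all the equations $p(x)=t$ with at most one exception. For these failing orders, when $n$ is large, the trapped starting points have measure at least $c_J/\log^3n$ in any fixed open interval $J$ not contained in the interval of convergence of the inverse series. For cubics in the second alternative, the count $N/\log^2N$ is sharp for fixed points, and attracting cycles of every period appear as the order varies.

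*Key words:* Root-finding algorithms, Higher order methods, Schröder's method, Global convergence, Extraneous fixed points.

## 1. Introduction

We consider the computation of the real root $x^*$ of a real polynomial $f$ such that

$$\deg f=d\ge 3,\qquad f'(x)\neq0\quad\text{for all }x\in\mathbb R. \tag{1.1}$$

At the current point $x$, the method of order $n$ of Germani, Manes, Palumbo and Sciandrone [3] solves the linear system

$$f^i(x)+\sum_{j=1}^n\frac{(f^i)^{(j)}(x)}{j!}\,y_j=0,\qquad i=1,\dots,n, \tag{1.2}$$

where $f^i$ is the $i$-th power of $f$, and moves to $\Phi_n(x)=x+y_1$. They prove that (1.2) is uniquely solvable when $f'(x)\ne0$, and that the iteration converges locally with rate at least $n+1$. The cases $n=1,2$ are Newton's and Chebyshev's methods. In general $\Phi_n$ is Schröder's iteration of the first kind [10].

Under (1.1) every step is defined and the real root is unique and simple. One may therefore hope that, for a given $f$, convergence becomes global once $n$ is large enough.

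In the literature, failure of convergence is obtained by fixing the method and choosing the polynomial. McMullen [6] proved that no purely iterative rational algorithm is generally convergent for complex polynomials of degree four or more. Vrscay [12] and Vrscay and Gilbert [13] studied extraneous attractors of Schröder's iterations in a family of cubics, with computer assistance. Gutiérrez and Varona [5] proved that Chebyshev's method has superattracting extraneous fixed points and cycles for suitable cubics. These results leave open that each single equation is solved by all sufficiently high orders. Growing order for a fixed polynomial was studied by Buff and Henriksen [1] for König's family, whose extraneous fixed points are always repelling. We know of no earlier polynomial satisfying (1.1) for which infinitely many $\Phi_n$ were shown to fail on intervals.

In this work the polynomial is fixed and the order varies. Let $g:\mathbb R\to\mathbb R$ be the inverse of $f$, let $R(w)$ be the radius of convergence of its Taylor series at $w$, and set

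$$D=\{x\in\mathbb R:\ |f(x)|<R(f(x))\}. \tag{1.3}$$

We call $f$ *exceptional* if $g$ extends holomorphically from $(0,\infty)$ to $\operatorname{Re}w>0$ and from $(-\infty,0)$ to $\operatorname{Re}w<0$. At most one of the polynomials $f-t$, $t\in\mathbb R$, is exceptional. Under (1.1) we prove the following.

* If $f$ is exceptional, all orders converge from all real points. Otherwise, for large $N$, at least $cN/\log^2N$ orders $n\le N$ have an attracting real fixed point different from $x^*$ (Theorem 4.1).
* In the second case $D$ is exactly the region that a high order makes safe. On compact subsets of $D$ all large orders converge. In any fixed open interval not contained in $D$, the orders just mentioned fail on a set of measure at least $c/\log^3n$, for large $n$ (Theorem 4.3).
* For nonexceptional cubics, such as $x^3+x+1$, attracting cycles of every period occur, and the count for fixed points is sharp up to a constant factor (Theorems 5.1 and 5.2).

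The tools are classical: Watson's lemma and Darboux's method [8], the Post–Widder inversion formula [14], and rescaling near a returning critical point, as in [7]. Univalence of the inverse was used in the study of these iterations by Shub and Smale [11]. The new point is that, where $|f(x)|$ is of size $n/\log n$, the integer $n$ acts as an almost continuous bifurcation parameter. No tuning of $f$ is then needed.

Section two collects representations and estimates of $\Phi_n$. Section three describes the algorithm for large $n$, section four contains the main theorems, and section five treats cubics.

## 2. Preliminary results

Multiplying $f$ by a nonzero constant does not change the solution of (1.2), so we take $f$ monic and increasing. Replacing $f(x)$ by $-f(-x)$ replaces $\Phi_n(x)$ by $-\Phi_n(-x)$; we call this *reflection*. We write $\nu=n+1$. Positive constants $c,C$, and those implied by $O$ and $\asymp$, may depend on $f$ and on fixed intervals, but not on $n$.

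Every analytic continuation of $g$ satisfies $f(g(\zeta))=\zeta$. Hence it is injective, and

$$|g(\zeta)|\le C(1+|\zeta|)^{1/d}. \tag{2.1}$$

In particular $g$ is not entire. A continuation can be singular only at one of the finitely many critical values $v$ of $f$, and then

$$g(\zeta)=g(v)+\gamma(\zeta-v)^{1/k}+O(|\zeta-v|^{2/k}),\qquad\gamma\ne0,\quad k\ge2. \tag{2.2}$$

Since $g$ is analytic on $\mathbb R$, the singular points on each circle $|\zeta-w|=R(w)$, $w\in\mathbb R$, are nonreal.

**Lemma 2.1.** *We have $\Phi_n(x)=P_n(f(x))$, where*

$$P_n(w)=\sum_{j=0}^n\frac{g^{(j)}(w)}{j!}(-w)^j. \tag{2.3}$$

*For $w\neq0$, integrating over a small positively oriented circle around $w$,*

$$P_n(w)=-\frac1{2\pi i}\oint\frac{g(\zeta)}{\zeta}\Big(1-\frac\zeta w\Big)^{-\nu}d\zeta. \tag{2.4}$$

**Proof.** Put $w=f(x)$. Define a linear functional on power series in $h$ by $\Lambda(\sum c_jh^j)=c_0+\sum_{j=1}^nc_jy_j$. System (1.2) says that $\Lambda(f^i(x+h))=0$ for $1\le i\le n$. Thus $\Lambda((f(x+h)-w)^j)=(-w)^j$ for $0\le j\le n$. Applying $\Lambda$ to

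$$x+h=\sum_{j=0}^n\frac{g^{(j)}(w)}{j!}(f(x+h)-w)^j+O(h^{n+1})$$

gives (2.3), which is Schröder's formula. Cauchy's formula and the identity

$$\sum_{j=0}^n\frac{(-w)^j}{(\zeta-w)^{j+1}}=\frac{1-(1-\zeta/w)^{-\nu}}{\zeta}$$

give (2.4). ■

**Lemma 2.2.** *Suppose that $g$ extends holomorphically to $\operatorname{Re}w>0$. There is a continuous function $\omega$ on $(x^*,\infty)$ such that*

$$|\Phi_n(x)-x^*|\le\omega(x)<x-x^*\qquad\text{for all }n\ge1,\ x>x^*.$$

**Proof.** The function $G(s)=g(\sqrt s)-x^*$ is holomorphic and injective on $\mathbb C\setminus(-\infty,0]$, and $G,G'>0$ on $(0,\infty)$. By symmetry and injectivity it takes real values only at real points. It therefore maps the upper half-plane into itself.

A function which is holomorphic on this slit plane, is nonnegative on $(0,\infty)$ and preserves the upper half-plane has the form

$$G(s)=\alpha_0+\alpha_1s+\int_{(0,\infty)}\frac{s}{s+t}\,d\mu(t),$$

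with $\mu\ge0$ and $\int(1+t)^{-1}d\mu<\infty$ [9, Theorem 6.2]. Here $\alpha_0=G(0+)=0$, and $\alpha_1=0$ by (2.1).

For $w=f(x)>0$ put $Q=w/(w+i\sqrt t)$, so that $w^2/(w^2+t)=\operatorname{Re}Q=|Q|^2$. The Taylor polynomial of degree $n$ of $\zeta/(\zeta+i\sqrt t)$ at $w$ takes the value $Q^{n+1}$ at $\zeta=0$. The integral converges locally uniformly, so it may be differentiated, and

$$x-x^*=\int|Q|^2d\mu,\qquad\Phi_n(x)-x^*=\int\operatorname{Re}(Q^{n+1})\,d\mu.$$

Since $|Q|<1$ and $Q^2$ is not real, we may take $\omega=\int\max(|\operatorname{Re}(Q^2)|,|Q|^3)\,d\mu$. It is continuous by dominated convergence. ■

**Lemma 2.3.** *The set $D$ is an open interval containing $x^*$. For every compact $K\subset D$ there is $\theta<1$ such that $|\Phi_n(x)-x^*|\le C\theta^n|x-x^*|$ on $K$. Every open interval not contained in $D$ has an open subinterval on which $|f(x)|>R(f(x))$.*

**Proof.** The function $R$ is positive and $1$-Lipschitz. Hence $|w|<R(w)$ is an open condition, which passes from $w$ to all points between $0$ and $w$.

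On $f(K)$ we have $|w|\le\theta R(w)$ with $\theta<1$. The series with partial sums (2.3) then converges to $g(0)=x^*$. By (2.1) and Cauchy's estimates, its remainder is at most $C(|w|/R(w))^{n+1}\le C\theta^n|x-x^*|$.

Finally, $|w|=R(w)$ implies $|w|=|w-v|$ for a nonreal critical value $v$. This has only finitely many real solutions, and the last assertion follows. ■

Outside $D$ the function $P_n$ oscillates. For a nonreal $v$, an integer $k\ge2$ and a complex constant $C_0\ne0$, put

$$q(w)=\frac{w}{w-v},\qquad Z=Z_n(w)=C_0\Big(\frac{w-v}{n}\Big)^{1+1/k}q(w)^\nu.$$

We shall need the estimates

$$P_n(w)-x^*=\operatorname{Re}Z+O\big(|Z|\,|w/n|^{1/k}\big),\qquad-\frac{w^2}{\nu}P_n'(w)=\operatorname{Re}(vqZ)+O\big(|Z|\,|w/n|^{1/k}\big). \tag{2.5}$$

**Lemma 2.4.** *(a) Every open interval on which $|w|>R(w)$ contains a compact interval $K$ of positive length on which, for suitable $v,k,C_0$, we have $|q|>1$ and (2.5) holds uniformly for large $n$.*

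*(b) If $d=3$, the critical values are a nonreal pair $v,\bar v$. For each $w_0>0$, (2.5) holds with $k=2$ and a suitable $C_0$, uniformly for $w_0\le w\le n$ and large $n$.*

**Proof.** (a) Choose a point $w_0$ of the interval which is not equidistant from two distinct critical values, unless they are conjugate. This excludes finitely many points. The circle of convergence at $w_0$ then contains exactly two critical values $v,\bar v$, and both are singular.

For small $\varepsilon>0$ and real $w$ close to $w_0$, the function $g$ continues to the disc $|\zeta-w|\le R(w_0)+\varepsilon$, cut radially outwards from $v$ and $\bar v$. This disc does not contain $0$. Expand the contour in (2.4) to its boundary. The outer circle contributes exponentially less than $|q|^\nu$.

Put $\rho=|v-w|$. On the cut $\zeta=v+s(v-w)/\rho$, $s\ge0$, we have

$$(1-\zeta/w)^{-\nu}=q^\nu(1+s/\rho)^{-\nu}.$$

By (2.2), the jump of $g(\zeta)/\zeta$ across the cut is a nonzero constant times $(\zeta-v)^{1/k}$, plus $O(s^{2/k})$. We integrate by means of the beta integral

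$$\int_0^\infty s^\alpha(1+s/\rho)^{-\nu}ds=\Gamma(1+\alpha)(\rho/n)^{1+\alpha}(1+O(1/n)),\qquad\alpha=\tfrac1k,\ \tfrac2k.$$

Truncation at the end of the cut causes an exponentially small relative error. Adding the conjugate cut gives the first estimate, since $x^*$ is absorbed in the error.

Differentiating (2.4) shows that $-w^2P_n'/\nu$ is the same integral with $g(\zeta)$ in place of $g(\zeta)/\zeta$ and $\nu+1$ in place of $\nu$. This multiplies the leading term by $vq$, and gives the second estimate.

(b) After a translation of $x$ we have $f=x^3+\alpha x+a$ with $\alpha>0$. The critical values are $a\pm2i(\alpha/3)^{3/2}$. Extend the two cuts to infinity. The function $g$ continues to their complement, and it is singular at both tips, with $k=2$, because it is not entire.

Expanding the contour now produces the residue $g(0)=x^*$ and the integrals along the cuts. On the cuts $|\zeta|\ge|\operatorname{Im}v|$. By (2.1), the error $O(s)$ in both jumps is therefore valid for all $s>0$, uniformly in $w$. Since $\rho\asymp w$, the computation in (a) applies. ■

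**Lemma 2.5.** *Let $\lambda_n=\prod_{j=1}^n\big(1-\frac1{jd}\big)\asymp n^{-1/d}$. There is $C$ such that, uniformly for $x\ge Cn^{1/d}$,*

$$\Phi_n(x)=\lambda_nx+O(1),\qquad\Phi_n'(x)=\lambda_n+O(1/x).$$

**Proof.** For large $w$ there is a convergent expansion $g(w)=w^{1/d}+\sum_{l\ge0}g_lw^{-l/d}$, with $|g_l|\le C^{l+1}$. The operation (2.3) multiplies $w^\alpha$ by $\prod_{j=1}^n(1-\alpha/j)$. For $\alpha\le0$ this factor is at most $(en)^{|\alpha|}$. Hence, for $w\ge Cn$ with $C$ large, $P_n(w)-\lambda_nw^{1/d}$ is $O(1)$ and its derivative is $O(1/w)$. Substitute $w=f(x)$. ■

## 3. The algorithm of large order

In this section $f$ is not exceptional. Let $\operatorname{Re}w>a$ be the largest right half-plane to which $g$ extends holomorphically. After a reflection, if necessary, we have $a>0$.

There are finitely many critical values, so by maximality the line $\operatorname{Re}w=a$ contains singular points of this extension. Denote them by $v_j=a+ib_j$, with data $\gamma_j,k_j$ in (2.2). They occur in conjugate pairs, and $b_j\ne0$ because $g$ is analytic on $\mathbb R$.

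Choose $B$ larger than the moduli of all critical values. Let $\mathcal C_\sigma$ be the polygonal path through $-\infty-iB$, $\sigma-iB$, $\sigma+iB$, $-\infty+iB$. The function $g$ continues to $\{\operatorname{Re}\zeta>a\}\cup\{|\operatorname{Im}\zeta|\ge B\}$. With $b=3a/2$, formulas (2.1) and (2.4) give

$$P_n(w)=\frac1{2\pi i}\int_{\mathcal C_b}\frac{g(\zeta)}\zeta\Big(1-\frac\zeta w\Big)^{-\nu}d\zeta,\qquad\operatorname{Re}w>b. \tag{3.1}$$

We compare $P_n$ with the inverse Laplace transform

$$\Psi(u)=\frac1{2\pi i}\int_{\mathcal C_b}\frac{g(\zeta)}\zeta e^{u\zeta}d\zeta,\qquad\operatorname{Re}u>0, \tag{3.2}$$

which is holomorphic, and real for $u>0$. The next lemma is a form of the Post–Widder formula on a range that grows with $n$.

**Lemma 3.1.** *Fix $u_0>0$. As $n\to\infty$,*

$$P_n(\nu/u)=\Psi(u)+o(1)$$

*uniformly for $u_0\le\operatorname{Re}u\le(\log n)/(2a)$, $|\operatorname{Im}u|\le1$.*

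**Proof.** For large $n$, formula (3.1) applies to $w=\nu/u$. On $\mathcal C_b$ the function $g(\zeta)/\zeta$ is bounded, and $\operatorname{Re}(u\zeta)\le\operatorname{Re}u\operatorname{Re}\zeta+B$. Where $|\zeta|\le n^{1/4}$,

$$|(1-u\zeta/\nu)^{-\nu}-e^{u\zeta}|\le Cn^{-1}|u\zeta|^2|e^{u\zeta}|.$$

This part contributes $O(n^{-1}|u|^2e^{b\operatorname{Re}u})=O(n^{-1/4}\log^2n)$ to the difference of (3.1) and (3.2).

On the rest of the path $\operatorname{Re}(u\zeta)\le-u_0|\zeta|/2$. Both kernels are then bounded by $(1+u_0|\zeta|/(2\nu))^{-\nu}$, whose integral over that part tends to zero. ■

**Lemma 3.2.** *There are $\beta>1$ and a nonzero trigonometric sum $T(u)=\sum_jC_je^{ib_ju}$, real on $\mathbb R$, such that*

$$\Psi(u)=u^{-\beta}e^{au}\big(T(u)+o(1)\big) \tag{3.3}$$

*as $\operatorname{Re}u\to\infty$, uniformly for $|\operatorname{Im}u|\le1$. Moreover, there is $L>0$ such that, for every large integer $m$, $\Psi$ has a local maximum $u_m\in[3mL,3(m+1)L]$ with*

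$$A_m:=\Psi(u_m)\asymp u_m^{-\beta}e^{au_m},\qquad A_m>0.$$

**Proof.** Take $a'\in(0,a)$ such that no critical value has real part in $[a',a)$. Move $\mathcal C_b$ to $\mathcal C_{a'}$, leaving loops around the horizontal cuts $[a'+ib_j,v_j]$. The integral over $\mathcal C_{a'}$ is $O(e^{a'\operatorname{Re}u})$. By (2.2) the $j$-th loop gives

$$e^{uv_j}\int_0^{a-a'}\Big(-\frac{\gamma_j\sin(\pi/k_j)}{\pi v_j}s^{1/k_j}+O(s^{2/k_j})\Big)e^{-us}ds.$$

This is a nonzero constant times $u^{-1-1/k_j}e^{uv_j}(1+o(1))$. Keeping the terms with the largest $k_j$ proves (3.3). Their frequencies $b_j$ are distinct, so $T\not\equiv0$.

No frequency is zero. Hence the means of $T$ and $T^2$ over a real interval of length $L$ tend to $0$ and $\sum|C_j|^2$ as $L\to\infty$, uniformly in the interval. As $T$ is bounded, the means of its positive and negative parts are bounded below for large $L$. So there are $L,c>0$ such that every interval of length $L$ contains a point with $T\ge c$ and a point with $T\le-c$.

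In the three thirds of $[3mL,3(m+1)L]$ choose points where $T\le-c$, $T\ge c$ and $T\le-c$, respectively. Let $u_m$ maximize $\Psi$ between the first and the last. By (3.3), for large $m$ it is an interior point and $A_m$ has the stated size. ■

The algorithm sends the point $x$ with $\nu/f(x)=u_m$ almost to $A_m$. The first point moves with $n$, whereas the second does not. They coincide when $\nu$ equals

$$N_m=u_mf(A_m)\asymp u_m^{1-\beta d}e^{adu_m}.$$

Note that

$$N_m\to\infty,\qquad N_{m+1}\le CN_m,\qquad\log N_m\sim ad\,u_m. \tag{3.4}$$

Near this coincidence we rescale the order, the variable and the map:

$$\nu=N_m\Big(1+\frac{\tau}{u_m^2}\Big),\qquad x=A_m\Big(1+\frac{z}{u_m^2d}\Big),\qquad\Phi_n(x)=A_m\Big(1+\frac{H_{m,n}(z)}{u_m^2d}\Big). \tag{3.5}$$

Thus $H_{m,n}$ is conjugate to $\Phi_n$ by a real affine map.

**Lemma 3.3.** *The numbers $\kappa_m=-d\,\Psi''(u_m)/(2A_m)$ are nonnegative and bounded. For every $M>0$,*

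$$H_{m,n}(z)=-\kappa_m(\tau-z)^2+o(1)\qquad(m\to\infty), \tag{3.6}$$

*uniformly for complex $|z|\le M$ and for all $n$ with $|\tau|\le M$. If the line $\operatorname{Re}w=a$ has only two singular points $v,\bar v$, then $\kappa_m\to|v|^2d/2$.*

**Proof.** By (3.3), $|\Psi|\le CA_m$ on the disc $|u-u_m|\le1$. So $\Psi''$ and $\Psi'''$ are $O(A_m)$ on the disc of half that radius, and $\kappa_m$ is bounded. It is nonnegative because $u_m$ is a maximum.

Since $xf'(x)/f(x)\to d$ at infinity, (3.5) gives $f(x)=f(A_m)\big(1+(z+o(1))/u_m^2\big)$. Therefore

$$u:=\frac{\nu}{f(x)}=u_m+\frac{\tau-z+o(1)}{u_m}.$$

By (3.4) and $d\ge3$, this point lies in the range of Lemma 3.1. As $\Psi'(u_m)=0$,

$$\Phi_n(x)=\Psi(u)+o(1)=A_m+\frac{\Psi''(u_m)}{2u_m^2}(\tau-z+o(1))^2+O\Big(\frac{A_m}{u_m^3}\Big)+o(1).$$

This is (3.6), because $u_m^2/A_m\to0$.

If there are only two singular points, $e^{au}T(u)$ is a combination of $e^{vu}$ and $e^{\bar vu}$. Cauchy's estimates applied to (3.3) then give, for real $u\to\infty$,

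$$\Psi''-2a\Psi'+|v|^2\Psi=o(u^{-\beta}e^{au}). \tag{3.7}$$

Evaluating at $u_m$ proves the last assertion. ■

## 4. Convergence results

**Theorem 4.1.** *Let $f$ satisfy (1.1).*

*(i) If $f$ is exceptional, every order converges to $x^*$ from every real starting point. This remains true if the order is changed arbitrarily at each step.*

*(ii) If $f$ is not exceptional, there are $c>0$ and a set $E$ of orders such that*

$$\#(E\cap[1,N])\ge\frac{cN}{\log^2N}\qquad\text{for all large }N,$$

*and, for every $n\in E$, $\Phi_n$ has a real fixed point $\xi_n$ with $|\Phi_n'(\xi_n)|\le1/2$ and $|f(\xi_n)|\asymp n/\log n$.*

**Proof.** (i) Apply Lemma 2.2 to $f$ and to its reflection. The errors $|x_k-x^*|$ are nonincreasing. If their limit were positive, the iterates would stay in a compact set not containing $x^*$. On such a set $\omega(x)/|x-x^*|$ has a maximum smaller than one, which is a contradiction.

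(ii) We use the notation of section three. Take $\bar\kappa\ge1$ bounding all $\kappa_m$, and put $\eta=1/(16\bar\kappa)$. For $|\tau|,|z|\le\eta$, the polynomial in (3.6) has modulus at most $\eta/4$, and its derivative has modulus at most $1/4$. By Lemma 3.3 and Cauchy's estimates, for $m\ge m_0$ and $|\tau|\le\eta$ the map $H_{m,n}$ sends $[-\eta,\eta]$ into itself, with $|H_{m,n}'|\le1/2$. In other words, all the orders in the block

$$E_m=\{n:\ |n+1-N_m|\le\eta N_m/u_m^2\}$$

are contractions of the interval

$$I_m=\{x:\ |x-A_m|\le\eta A_m/(u_m^2d)\}. \tag{4.1}$$

Let $E=\bigcup_{m\ge m_0}E_m$. For $n\in E$ choose a block containing it, and let $\xi_n$ be the fixed point in the corresponding $I_m$. Then $f(\xi_n)\asymp N_m/u_m\asymp n/\log n$.

Given a large $N$, take the largest $m$ with $N_m\le N/2$. By (3.4), $N_m\asymp N$ and $u_m\asymp\log N$. So $E_m\subset[1,N]$ and $\#E_m\ge cN/\log^2N$. ■

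In particular, if all sufficiently large orders converge from almost every real point, then all orders converge from every real point. This situation is rare.

**Corollary 4.2.** *If $p$ satisfies (1.1), then alternative (ii) holds for $f=p-t$ for every real $t$, with at most one exception. A cubic satisfying (1.1) is exceptional if and only if $f''(x^*)=0$.*

**Proof.** If $t_1<t_2$ were both exceptional values, the inverse of $p$ would extend to $\operatorname{Re}w>t_1$ and to $\operatorname{Re}w<t_2$. It would be entire, contrary to (2.1).

The cubic $x^3+\alpha x$, $\alpha>0$, has purely imaginary critical values, so it is exceptional. Hence $x^3+\alpha x+a$ is exceptional only for $a=0$. ■

The points $\xi_n$ tend to infinity. The next theorem shows that they nevertheless attract starting points in fixed bounded intervals.

**Theorem 4.3.** *Let $f$ satisfy (1.1) and be nonexceptional, and let $E$ and $\xi_n$ be those constructed in Theorem 4.1.*

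*(i) For every compact $K\subset D$, all sufficiently large orders converge to $x^*$ from every point of $K$.*

*(ii) For every open interval $J\not\subset D$ there is $c_J>0$ such that, for all large $n\in E$, the points of $J$ from which the method of order $n$ converges to $\xi_n$ have Lebesgue measure at least $c_J/\log^3n$.*

**Proof.** (i) Enlarge $K$ so that it contains an interval $U$ centered at $x^*$. By Lemma 2.3, for large $n$ the map $\Phi_n$ sends $K$ into $U$ and at least halves the error on $U$.

(ii) Assume $a>0$, and let $\xi_n\in I_m$. We first pull $I_m$ back towards infinity. By Lemma 2.5, $\Phi_n$ has an increasing inverse branch $\psi$ on a half-line $[C,\infty)$ independent of $n$, and

$$\psi(y)\asymp n^{1/d}y,\qquad\frac{y\psi'(y)}{\psi(y)}=1+O(1/y).$$

Write $[y_j,y_j']$ for the image of $I_m$ under the $j$-th iterate of $\psi$. Then $y_0\asymp(n/\log n)^{1/d}$ and $y_{j+1}/y_j\asymp n^{1/d}$, so $\sum_j1/y_j\to0$ as $n\to\infty$. For large $n$ it follows that $\log(y_j'/y_j)\ge\frac12\log(y_0'/y_0)$ for all $j$. By (4.1), the basin of $\xi_n$ therefore contains the disjoint intervals

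$$S_j=[y_j,(1+\sigma)y_j],\qquad\sigma=c/\log^2n,\quad j\ge0.$$

We now measure the points of $J$ sent into these intervals in one step. By Lemmas 2.3 and 2.4(a), there is a compact interval $K\subset f(J)$ on which $|q|>1$ and (2.5) holds. For real $w$,

$$\frac{q'(w)}{q(w)}=\frac{|v|^2-w\operatorname{Re}v}{w|w-v|^2}-i\,\frac{\operatorname{Im}v}{|w-v|^2}. \tag{4.2}$$

After shrinking $K$, neither the real nor the imaginary part vanishes. Thus $\log|Z|$ and $\arg Z$ are monotone on $K$, with derivatives of modulus $\asymp n$. There are consequently constants $L_1,C_1$ such that, on each subinterval of length $L_1/n$, $\arg Z$ makes a full turn and $|Z|$ varies by a factor at most $C_1$.

Suppose that $|Z|=4C_1y_j$ at a point of $K$, and take such a subinterval containing that point. On it $4y_j\le|Z|\le4C_1^2y_j$. By (2.5), $P_n$ takes there all values in $[0,2y_j]$, and $|P_n'|\le Cny_j$. Hence $K\cap P_n^{-1}(S_j)$ has measure at least $\sigma/(Cn)$.

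The range of $\log|Z|$ on $K$ is an interval whose length and left endpoint are both at least $cn$. It therefore contains $\log(4C_1y_j)$ for at least $cn/\log n$ indices $j$. The corresponding preimages are disjoint, so their total measure is at least $c/\log^3n$. Finally $g'$ is bounded below on $K$, and the same bound holds in the variable $x=g(w)$. ■

## 5. Cubic equations

In this section $f$ is a nonexceptional cubic satisfying (1.1). After reflection, its critical values $v,\bar v$ have real part $a>0$, and $\beta=3/2$.

**Theorem 5.1.** *For such a cubic and every real $s$, there are orders $n_m\to\infty$ such that real affine conjugates of $\Phi_{n_m}$ converge to $X^2+s$, locally uniformly in $\mathbb C$. For every $r\ge1$ there is $c_r>0$ such that, for all large $N$, at least $c_rN/\log^2N$ orders $n\le N$ have an attracting real cycle of exact period $r$ not containing $x^*$.*

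**Proof.** By Lemma 3.3, $\kappa_m\to\kappa=3|v|^2/2$. The substitution $X=\kappa(\tau-z)$ conjugates $z\mapsto-\kappa(\tau-z)^2$ to $X\mapsto X^2+\kappa\tau$. Consecutive orders give values of $\tau$ at distance $u_m^2/N_m\to0$. We can thus choose $n_m$ with $\kappa\tau\to s$, which proves the first assertion.

For each $r$ there is a real $s_r$ such that $0$ has exact period $r$ under $X^2+s_r$ (see [2, Chapter II]). This cycle has multiplier zero. It persists as an attracting real cycle under small real holomorphic perturbations, and hence for all large $m$ and all $\tau$ in a fixed neighborhood of $s_r/\kappa$. In the variable $x$ it lies near $A_m\to\infty$. The orders are counted as in Theorem 4.1. ■

**Theorem 5.2.** *For such a cubic, the number of orders $n\le N$ for which $\Phi_n$ has a real fixed point $x\ne x^*$ with $|\Phi_n'(x)|\le1$ is $\asymp N/\log^2N$ as $N\to\infty$.*

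**Proof.** Theorem 4.1 gives the lower bound. For the upper bound it suffices to count the orders in $[N,2N]$, with $N$ large. Let $x$ be such a fixed point and $w=f(x)$, so that

$$P_n(w)=g(w),\qquad|P_n'(w)|\le g'(w). \tag{5.1}$$

*Location of the fixed point.* Since $R(w)=|w-v|$, we have $f(D)=(-\infty,w_1)$ with $w_1=|v|^2/(2a)$. The reflected Lemma 2.2 excludes $w<0$, and Lemma 2.3 excludes $0<w\le w_1/2$. For fixed $\varepsilon>0$, the range $w\ge\varepsilon n$ is also excluded. Indeed, Lemma 2.5 gives $\Phi_n(x)<x$ for $w\ge Cn$, and Lemma 3.1 gives $P_n(w)=O(1)$ for $\varepsilon n\le w\le Cn$.

In the remaining range we use Lemma 2.4(b). There $vq$ is bounded, and $|\operatorname{Im}(vq)|=w^2|\operatorname{Im}v|/|w-v|^2$ is bounded below. For small $\varepsilon$, (2.5) and (5.1) thus give

$$|Z|\asymp|P_n(w)-x^*|+\frac{w^2}\nu|P_n'(w)|\asymp w^{1/3}.$$

Taking logarithms,

$$\nu\log|q(w)|=\tfrac32\log(n/w)+\tfrac13\log w+O(1)\asymp\log n. \tag{5.2}$$

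Since $|q|^2-1=2a(w-w_1)/|w-v|^2$, either $w\asymp n/\log n$ or $w-w_1\asymp(\log n)/n$.

*First case: $w\asymp n/\log n$.* Put $u=\nu/w$. By (5.2), $u\sim(\log n)/(3a)$ and $x\asymp|Z|\asymp u^{-3/2}e^{au}$. Lemma 3.1, Cauchy's estimates and (5.1) give

$$\Psi(u)=x+o(1),\qquad\Psi'(u)=O(x/u).$$

By (3.7), $\Psi''(u)\sim-|v|^2x$, while $\Psi'''=O(x)$ nearby. So $\Psi$ has a critical point $\hat u=u+O(1/u)$, with $\Psi(\hat u)=x(1+O(u^{-2}))$. Consequently

$$n+1=uf(x)=\hat u\,f(\Psi(\hat u))\big(1+O(\log^{-2}N)\big). \tag{5.3}$$

Moreover $N\asymp\hat u^{-7/2}e^{3a\hat u}$, which confines $\hat u$ to an interval of bounded length. By (3.3), $u^{3/2}e^{-au}\Psi'(u)$ differs from a nonzero sinusoid by $o(1)$, together with its derivative. Hence there are $O(1)$ possible points $\hat u$, and (5.3) leaves $O(N/\log^2N)$ orders.

*Second case: $w-w_1\asymp(\log n)/n$.* Now (2.5) and (5.1) give

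$$\operatorname{Re}Z=g(w_1)-x^*+O(n^{-1/2}),\qquad\operatorname{Re}(vq(w_1)Z)=O(n^{-1/2}).$$

So $Z=Z_*+O(n^{-1/2})$ for a constant $Z_*\neq0$. Write $q(w_1)=e^{i\vartheta}$ and $\ell=q'(w_1)/q(w_1)$. By (4.2), neither $\operatorname{Re}\ell$ nor $\operatorname{Im}\ell$ is zero. Taking logarithms in the definition of $Z$,

$$i\nu\vartheta+\nu(w-w_1)\ell-\tfrac32\log n=\text{const}+O(n^{-1/2})\pmod{2\pi i}.$$

The real part determines $\nu(w-w_1)$. Substituting it in the imaginary part shows that

$$F(n)=\frac1{2\pi}\Big(n\vartheta+\frac{3\operatorname{Im}\ell}{2\operatorname{Re}\ell}\log n\Big)+\text{const}$$

is within $O(N^{-1/2})$ of an integer.

Van der Corput's estimate [4, Theorem 2.2] states that $\sum_{N\le n\le2N}e^{2\pi i\varphi(n)}=O(N\lambda^{1/2}+\lambda^{-1/2})$ if $\varphi$ is real and $|\varphi''|\asymp\lambda$ on $[N,2N]$. Apply it to $\varphi=jF$, with $\lambda=j/N^2$. Majorize the indicator of the above neighborhood of the integers by a multiple of the Fejér kernel of degree $M=\lfloor c\sqrt N\rfloor$. The number of orders in this case is then at most

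$$\frac CM\Big(N+\sum_{j=1}^M\big(j^{1/2}+Nj^{-1/2}\big)\Big)=O(N^{3/4}).$$

Adding the two cases and summing over dyadic ranges completes the proof. ■

**Example 5.3.** Let $f(x)=x^3+x+1$. Newton's method converges from every real point: positive iterates decrease until they enter $(-\infty,0]$, where $f$ is increasing and concave and has its root. However $f''(x^*)\ne0$, so the number of orders $n\le N$ with an attracting real fixed point other than the root is $\asymp N/\log^2N$.

Here $v=1+2i/(3\sqrt3)$ and $D=\{x:f(x)<31/54\}$. Hence, for all large $n\in E$, a starting point chosen uniformly in $(0,1)$ converges with probability at least $c/\log^3n$ to a point whose residual is of size $n/\log n$.

## 6. Conclusions

For polynomials of degree at least three without real critical points, the local theorem of [3] becomes global for all large orders exactly when the polynomial is exceptional, and then it is global for every order. In every other case failures recur at arbitrarily high orders, and the interval $D$ cannot be enlarged. For cubics, the frequency of orders with an attracting extraneous real fixed point has been found up to a constant factor.

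The estimates are asymptotic, with constants depending on $f$, and they do not identify the first failing order. We have not bounded from above the number of orders that fail through longer cycles. It also remains open whether a single polynomial satisfying (1.1) can make all sufficiently large orders fail on intervals.

## References

[1] X. Buff and C. Henriksen, *On König's root-finding algorithms*, Nonlinearity, Vol. 16, pp. 989–1015, 2003.

[2] W. de Melo and S. van Strien, *One-Dimensional Dynamics*, Springer, Berlin, 1993.

[3] A. Germani, C. Manes, P. Palumbo and M. Sciandrone, *A higher order method for the solution of nonlinear scalar equations*, IASI-CNR Report R. 585, 2003. Journal version: J. Optim. Theory Appl., Vol. 131, pp. 347–364, 2006.

[4] S.W. Graham and G. Kolesnik, *Van der Corput's Method of Exponential Sums*, Cambridge University Press, 1991.

[5] J.M. Gutiérrez and J.L. Varona, *Superattracting extraneous fixed points and n-cycles for Chebyshev's method on cubic polynomials*, Qual. Theory Dyn. Syst., Vol. 19, 2020.

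[6] C. McMullen, *Families of rational maps and iterative root-finding algorithms*, Ann. of Math., Vol. 125, pp. 467–493, 1987.

[7] C. McMullen, *The Mandelbrot set is universal*, in The Mandelbrot Set, Theme and Variations, Cambridge University Press, 2000.

[8] F.W.J. Olver, *Asymptotics and Special Functions*, Academic Press, New York, 1974.

[9] R.L. Schilling, R. Song and Z. Vondraček, *Bernstein Functions: Theory and Applications*, 2nd ed., De Gruyter, Berlin, 2012.

[10] E. Schröder, *Über unendlich viele Algorithmen zur Auflösung der Gleichungen*, Math. Ann., Vol. 2, pp. 317–365, 1870.

[11] M. Shub and S. Smale, *Computational complexity: on the geometry of polynomials and a theory of cost, I*, Ann. Sci. École Norm. Sup., Vol. 18, pp. 107–142, 1985.

[12] E.R. Vrscay, *Julia sets and Mandelbrot-like sets associated with higher order Schröder rational iteration functions: a computer assisted study*, Math. Comp., Vol. 46, pp. 151–169, 1986.

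[13] E.R. Vrscay and W.J. Gilbert, *Extraneous fixed points, basin boundaries and chaotic dynamics for Schröder and König rational iteration functions*, Numer. Math., Vol. 52, pp. 1–16, 1988.

[14] D.V. Widder, *The Laplace Transform*, Princeton University Press, 1941.
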